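# Iterated updating of the reference measure in penalized optimal transport and hedging problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein and Kupper reduce the error of their penalization method by solving the problem a second time, with the first optimizer as the new reference measure. This paper determines the penalty functions $\beta$ for which repeating this step removes the error. On finite state spaces, these are exactly the strictly increasing ones, and both the measures and the hedges then converge geometrically. On general state spaces, they are exactly those for which $\beta'$ lies above the exponential that touches it at level one. This condition is known to be sufficient for entropy-like proximal methods, and our main result is its necessity. For every strictly increasing penalty that violates it, we construct a transport problem with uniform marginals and Lipschitz cost whose unique solution is a rotation, while the iterates converge to the identity.

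## 1 Introduction

In this paper we study the approximation of
$$\phi(f)=\sup_{\nu\in\mathcal Q}\int f\,d\nu=\inf_{h\in\mathcal H:\,h\ge f}\int h\,d\mu_0$$
by the penalized problems
$$\phi_{\theta,\gamma}(f)=\inf_{h\in\mathcal H}\Big\{\int h\,d\mu_0+\frac1\gamma\int\beta\big(\gamma(f-h)\big)\,d\theta\Big\}\tag{1.1}$$
of Eckstein and Kupper [3]. Here $\beta$ is a penalty function, $\gamma>0$ is a penalty factor and $\theta$ is a reference measure. In the leading example, $\mathcal Q$ consists of the couplings of given marginals and $\mathcal H$ consists of the sums of functions of one coordinate.

Large values of $\gamma$ cause numerical instability. Section 4.5 of [3] offers another way to gain accuracy: keep $\gamma$, and replace $\theta$ by the optimal measure $T\theta$ of the penalized problem. This never decreases the value. In the experiment reported there, one update raises it from $0.0881$ to $0.0982$, where the true value is $0.1$. We ask:

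*For which penalty functions does the sequence $\theta,T\theta,T^2\theta,\dots$ solve the unpenalized problem?*

**Summary of the results.** Let $\beta'(x_0)=1$ and $c=\beta''(x_0)$. The answer depends on the following condition.

**Condition (E):** $\beta'(x)\ge e^{c(x-x_0)}$ for all $x\in\mathbb R$.

| Penalty function | Finite state spaces | General state spaces |
|---|---|---|
| $\beta'$ has a zero | can fail | can fail |
| $\beta'>0$, but (E) fails | converges geometrically | can fail |
| (E) holds | converges geometrically | converges |

The positive entries require $\theta$ to be rich enough, in a sense specified in Section 2. All failures occur in two-marginal optimal transport with the product reference measure. In particular, no penalty of subexponential growth solves all such problems.

**Related literature.** The map $T$ is a proximal step with respect to a $\varphi$-divergence. In finite dimensions such methods were studied by Iusem, Svaiter and Teboulle [8] and by Teboulle [13]. Condition (E) is the conjugate form of the inequality $\varphi'(t)\le\varphi''(1)\log t$ from that literature. The idea of using it to control relative entropy comes from there, and our sufficiency proof carries that argument over to measures. For the exponential penalty, $n$ updates amount to multiplying $\gamma$ by $n$; see [10, Remark 4.9].

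For linear programs, Tseng and Bertsekas [14] treat the exponential kernel and Powell [11] treats the modified logarithmic barrier. Iusem and Teboulle [9] obtain linear rates for a class of kernels, and convergence of the dual sequence under a nondegeneracy assumption. Our proof for finite spaces uses sign patterns and Hoffman's bound [7]. These tools are familiar from scaled projections [12] and affine scaling [15].

For the quadratic penalty, the support of $T\theta$ need not contain that of the optimal coupling. This was shown by González-Sanz, Nutz and Riveros Valdevenito [5], and for the quadratic cost with smooth marginals by González-Sanz and Nutz [4, Proposition A.1]. Lost support is never regained, so the first row of the table is a simple extension of their observation.

Costs that oscillate across scales are known to prevent zero-temperature limits; see Chazottes and Hochman [2] and, for entropic transport, Gwozdz [6]. We also use such oscillations. In those examples, however, all cluster points are optimal.

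**Contribution.** The main new results form the middle row of the table. When $\beta'>0$ no support is lost, and we prove that every finite problem is solved, together with its dual. Neither nondegeneracy nor an inequality such as (E) is needed. Nevertheless, a violation of (E) at a single point produces a continuous transport problem on which the iteration has the wrong limiting *value*. To our knowledge, no converse of this kind was known for the condition of [8, 13]. We also show that averaging the past optimizers restores convergence for the $L^p$ penalties with $p\ge2$.

**Structure of the paper.** Section 2 contains the characterization and the convergence results. Section 3 states the counterexamples, and Section 4 discusses particular penalties. The proofs are given in Section 5. Appendix A supplies the linear estimates for the main construction.

## 2 Convergence of the updated reference measures

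We use the framework of [3]. Let $\mathcal X$ be a Polish space, let $\mathcal H\subseteq C_b(\mathcal X)$ be a linear space containing the constants, and let $\mu_0\in\mathcal P(\mathcal X)$. We write $\mu(f)=\int f\,d\mu$ and
$$\mathcal Q=\{\mu\in\mathcal P(\mathcal X):\mu(h)=\mu_0(h)\text{ for all }h\in\mathcal H\}.$$
The superhedging functional $\phi$ is assumed to be continuous from above, so that $\phi(f)=\max_{\mu\in\mathcal Q}\mu(f)$ for $f\in C_b(\mathcal X)$.

The penalty $\beta:\mathbb R\to\mathbb R_+$ is differentiable, nondecreasing and convex, with $\beta(x)/x\to\infty$ as $x\to\infty$. We add one standing assumption, which holds for the exponential and $L^p$ penalties.

**Assumption 2.1.** On the set $\{\beta'>0\}$, the function $\beta$ is $C^3$ and $\beta''>0$.

Let $\beta^*$ be the convex conjugate of $\beta$. Call $\theta\in\mathcal P(\mathcal X)$ *admissible* if some $\pi\in\mathcal Q$ satisfies $\pi\ll\theta$ and $\int\beta^*(d\pi/d\theta)\,d\theta<\infty$. For such $\theta$, Theorem 2.2 of [3] states that
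$$\phi_{\theta,\gamma}(f)=\max_{\mu\in\mathcal Q,\ \mu\ll\theta}\Big\{\mu(f)-\frac1\gamma\int\beta^*\Big(\frac{d\mu}{d\theta}\Big)d\theta\Big\}.\tag{2.1}$$
The maximizer $T\theta$ is unique because $\beta^*$ is strictly convex. Every element of $\mathcal Q$ is admissible, so we may define
$$\theta_0=\theta,\qquad\theta_{n+1}=T\theta_n.$$

The penalty in (2.1) is at least the known constant $\beta^*(1)/\gamma$, with equality at $\mu=\theta$. We therefore use the corrected value $V(\theta)=\phi_{\theta,\gamma}(f)+\beta^*(1)/\gamma$. It satisfies
$$V(\theta_0)\le\theta_1(f)\le V(\theta_1)\le\theta_2(f)\le\dots\le\phi(f).\tag{2.2}$$
We call the iteration *exact* if this sequence converges to $\phi(f)$. All updates are solved over the full space $\mathcal H$; network and sampling errors are not considered.

### 2.1 Characterization of the penalty functions

By the *uniform transport problem* we mean the case where $\mathcal X=[0,1]^2$, the set $\mathcal Q$ consists of the measures with uniform marginals, and $\theta$ is Lebesgue measure. Relative entropy is denoted by $\mathrm{KL}$.

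**Theorem 2.2.** *Fix $\gamma>0$. The following are equivalent.*

*(i) Condition (E) holds.*

*(ii) The iteration is exact for every problem as above, every $f\in C_b(\mathcal X)$ and every admissible $\theta$ such that*
$$\phi(f)=\sup\{\pi(f):\pi\in\mathcal Q,\ \mathrm{KL}(\pi|\theta)<\infty\}.\tag{2.3}$$

*(iii) In the uniform transport problem, the iteration is exact for every continuous $f$.*

*Under (E), there is a constant $C_\beta$, depending only on $\beta$, such that for all $\pi\in\mathcal Q$ and $n\ge1$,*
$$\pi(f)-\theta_n(f)\le\frac1n\Big(\frac{\mathrm{KL}(\pi|\theta)}{c\gamma}+C_\beta\big(\phi(f)-V(\theta)\big)\Big).\tag{2.4}$$

### 2.2 Finite state spaces

A sequence converges *geometrically* if its distance to the limit is $O(\lambda^n)$ for some $\lambda<1$.

**Theorem 2.3.** *Let $\mathcal X$ be finite, let $\theta$ and $\mu_0$ have full support, and suppose that $\beta'>0$. Then $\theta_n$ converges geometrically to a maximizer of $\phi(f)$. Moreover, problem (1.1) with reference measure $\theta_n$ has a unique minimizer $\hat h_n$, and $\hat h_n+x_0/\gamma$ converges geometrically to some $h_\infty\in\mathcal H$ with*
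$$h_\infty\ge f,\qquad\mu_0(h_\infty)=\phi(f).$$

### 2.3 Averaged reference measures

Instead of keeping only the latest optimizer, one may use the average of $\theta$ and all optimizers found so far:
$$\vartheta_0=\theta,\qquad\vartheta_{n+1}=\frac{n+1}{n+2}\,\vartheta_n+\frac1{n+2}\,T\vartheta_n.$$

**Proposition 2.4.** *Suppose that $\beta'$ is convex and $\theta\in\mathcal Q$. If $\pi\in\mathcal Q$ and $\pi\le L\theta$, then for $n\ge1$,*
$$\pi(f)-\vartheta_n(f)\le\frac1{\log(1+n/2)}\Big(\frac{\log L}{c\gamma}+(2L+C_\beta+1)\big(\phi(f)-\theta(f)\big)\Big),$$
*where $C_\beta$ depends only on $\beta$. In particular, $\vartheta_n(f)\to\phi(f)$ if for every $\varepsilon>0$ there is an $\varepsilon$-optimizer with bounded density with respect to $\theta$.*

## 3 Failure of convergence in optimal transport

The necessity of (E) follows from the next two results.

**Theorem 3.1.** *Suppose that $\beta'>0$ and that (E) fails. For every $\gamma>0$ there are a Lipschitz function $f$ and an irrational number $\alpha$ such that, in the uniform transport problem:*

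*(a) the unique optimal coupling is induced by $x\mapsto x+\alpha\bmod 1$;*

*(b) every $\theta_n$ has a continuous, strictly positive density;*

*(c) $\theta_n$ converges weakly to the coupling induced by $x\mapsto x$.*

*In particular, the iteration is not exact.*

The idea is as follows. After normalization, an update multiplies the density by $g(f-h_n)$, where $h_n\in\mathcal H$ and $g$ is a rescaling of $\beta'$. Condition (E) reads $\log g(u)\ge u$. If it fails, there are sequences $(u_n)$ with positive average for which $\prod_n g(u_n)$ tends to zero.

We produce such sequences along the entire optimal graph. The iterates concentrate at distance of order $1/n$ from the diagonal, so $h_n$ is determined by the behavior of $f$ at that scale. A perturbation of $f$ that is periodic in the logarithm of the distance turns the potentials into a wave that travels around the circle forever. This wave removes the mass from the optimal graph.

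**Proposition 3.2.** *Suppose that $\beta'$ has a zero, and let $\gamma>0$. Then the iteration is not exact for some $3\times3$ transport problem with the product reference measure. It is also not exact for some continuous $f$ in the uniform transport problem.*

**Remark 3.3.** The function $f$ depends on $\beta$ and, by scaling, on $\gamma$. In Theorem 3.1 it is not differentiable on the diagonal. We do not decide whether (E) is needed for strictly increasing penalties when the cost is smooth.

## 4 Examples

### 4.1 Exponential penalties

The penalty $\beta(x)=e^{x-1}$ satisfies (E) with equality. More generally, (E) holds whenever $\log\beta'$ is convex, for instance for $\beta(x)=e^x+e^{2x}$.

### 4.2 $L^p$ penalties

For $\beta(x)=\max\{x,0\}^p/p$, Proposition 3.2 applies. As a concrete case, take $p=2$, $\gamma=14/25$, the marginals $(5,5,4)/14$ and $(4,5,5)/14$, and their product as reference measure. Then
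$$f=\begin{pmatrix}5&1&0\\0&4&1\\0&0&5\end{pmatrix}\quad\text{gives}\quad\theta_n=\frac1{14}\begin{pmatrix}4&1&0\\0&4&1\\0&0&4\end{pmatrix}\quad\text{for all }n\ge1.$$
Thus $\theta_n(f)=58/14$, whereas $\phi(f)=60/14$. For $p\ge2$, the averaged scheme of Proposition 2.4 avoids this failure.

### 4.3 Smoothed and truncated penalties

Loss of support can be prevented by smoothing, for instance with $\beta(x)=\frac12\log^2(1+e^x)$. One can also start from the exponential penalty and continue it smoothly, with polynomial growth, beyond a large threshold. Both choices solve all finite problems by Theorem 2.3. Both fail on a Lipschitz transport problem by Theorem 3.1, however large the threshold is.

## 5 Proofs

### 5.1 Normalization and optimality conditions

Set
$$g(u)=\beta'(x_0+u/c),\qquad\varphi(t)=c\big(\beta^*(t)-\beta^*(1)-x_0(t-1)\big),$$
and let $D(\mu|\theta)=\int\varphi(d\mu/d\theta)\,d\theta$, with value $+\infty$ unless $\mu\ll\theta$. Then $g(0)=g'(0)=1$. The function $\varphi$ is continuous, nonnegative and strictly convex on $[0,\infty)$, with $\varphi(1)=0$ and $\varphi'=g^{-1}$ on $(0,\infty)$. We put $\varphi'(0)=\varphi'(0+)$, which equals $-\infty$ exactly when $g>0$. Condition (E) becomes
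$$g(u)\ge e^u\ \text{ for all }u,\qquad\text{equivalently}\qquad\varphi'(t)\le\log t\ \text{ for all }t>0.$$

In all proofs we replace $f$ by $c\gamma f$ and scale the values accordingly. Then $T\theta$ maximizes $\mu(f)-D(\mu|\theta)$ over $\mathcal Q$, and the maximum is $V(\theta)$. Since $t=g(u)$ maximizes $ut-\varphi(t)$, and $\mu(h)$ is constant on $\mathcal Q$ for $h\in\mathcal H$, we have
$$h\in\mathcal H\ \text{ and }\ g(f-h)\,\theta\in\mathcal Q\quad\Longrightarrow\quad T\theta=g(f-h)\,\theta.\tag{5.1}$$

**Lemma 5.1.** *There is a constant $C_\beta$ with the following property. Let $\pi\in\mathcal Q$ with $D(\pi|\theta)<\infty$, and put $\mu=T\theta$ and $r=d\mu/d\theta$. Then the negative part of $\varphi'(r)$ is $\pi$-integrable, and*
$$\pi(f)-\mu(f)\le\int\varphi'(r)\,d\pi+C_\beta D(\mu|\theta).$$

*Proof.* We use the convention $0\cdot\infty=0$. There is $C_\beta\ge0$ such that
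$$t\varphi'(t)\ge t-1-C_\beta\varphi(t)\qquad(t\ge0).\tag{5.2}$$
Near $1$ this follows from Taylor's formula. For large $t$ we have $\varphi'(t)\ge1$. On the remaining bounded set, $\varphi$ is bounded away from zero and $t\varphi'(t)\ge-\varphi(0)$ by convexity.

Let $p=d\pi/d\theta$. Comparing $\mu$ with $\mu+t(\pi-\mu)$ for $0<t\le1$ gives
$$\pi(f)-\mu(f)\le\int\frac{\varphi(r+t(p-r))-\varphi(r)}t\,d\theta.$$
The quotients are bounded above by $\varphi(p)-\varphi(r)\in L^1(\theta)$, and they decrease to $\varphi'(r)(p-r)$ as $t\downarrow0$. Hence this limit is integrable, with integral at least $\pi(f)-\mu(f)$. By (5.2),
$$p\varphi'(r)\ge\varphi'(r)(p-r)+r-1-C_\beta\varphi(r).$$
Integration proves the claim. ∎

### 5.2 Proof of Theorem 2.2

1) Assume (E), and let $\pi\in\mathcal Q$ satisfy $\mathrm{KL}(\pi|\theta_l)<\infty$. Since $\varphi(t)\le\varphi(0)+t\log^+t$, Lemma 5.1 applies. Put $r=d\theta_{l+1}/d\theta_l$. From $\varphi'(r)\le\log r$ we see that $r>0$ holds $\pi$-a.s. and that $(\log r)^-\in L^1(\pi)$. Hence $\mathrm{KL}(\pi|\theta_{l+1})<\infty$, and
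$$\pi(f)-\theta_{l+1}(f)\le\mathrm{KL}(\pi|\theta_l)-\mathrm{KL}(\pi|\theta_{l+1})+C_\beta D(\theta_{l+1}|\theta_l).$$
We have $D(\theta_{l+1}|\theta_l)=\theta_{l+1}(f)-V(\theta_l)$. By (2.2), these terms sum to at most $\phi(f)-V(\theta)$. Summing over $l<n$ and using the monotonicity of $\theta_l(f)$ for $l\ge1$ gives (2.4). This proves (ii).

2) To see that (ii) implies (iii), we check (2.3) by the block approximation of [1]. On each square of a regular grid, replace an optimal coupling by the uniform measure of the same mass. The resulting measures belong to $\mathcal Q$ and have bounded densities. They converge weakly to the optimal coupling as the mesh tends to zero.

3) If (E) fails, then (iii) fails by Theorem 3.1 or Proposition 3.2. ∎

### 5.3 Proof of Theorem 2.3

We use Hoffman's bound [7] in the following form. If two polyhedra $P_1,P_2\subseteq\mathbb R^m$ intersect, there is $C$ such that
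$$\operatorname{dist}(w,P_1\cap P_2)\le C\operatorname{dist}(w,P_2)\qquad\text{for all }w\in P_1.$$

**Lemma 5.2.** *Let $Y\subseteq\mathbb R^m$ be a subspace and $b\in\mathbb R^m$. Let $y^n$ be strictly positive probability vectors such that $z^n:=y^{n+1}-y^n\in Y$ and*
$$z_i^n=a_i^n\,y_i^n\,w_i^n,$$
*where the $a^n_i$ lie in a compact subset of $(0,\infty)$. Suppose that $\epsilon_n:=\operatorname{dist}(w^n,b+Y^\perp)\to0$ geometrically. Then $y^n$ converges geometrically to some $y$, and $w_i^n\to0$ geometrically whenever $y_i>0$.*

*Proof.* The vectors $z^n$ and $w^n$ have the same sign pattern in $\{-,0,+\}^m$. Fix a pattern that occurs infinitely often, and let $O$ be the closure of the set of vectors with this pattern. The polyhedral cone $O+Y^\perp$ is closed, so it contains $b$. Thus $P=O\cap(b+Y^\perp)$ is nonempty.

Choose $w^*\in P$ whose support contains the supports of all elements of $P$. For indices $n$ with the given pattern,
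$$\langle b,z^n\rangle=\langle w^*,z^n\rangle=\sum_i|w_i^*|\,|z_i^n|.$$
If $w_i^*=0$, Hoffman's bound gives $|w_i^n|\le C\epsilon_n$, and hence $|z_i^n|\le C\epsilon_n$. There are finitely many patterns, so for all large $n$,
$$\langle b,z^n\rangle\ge0,\qquad|z^n|\le C\big(\langle b,z^n\rangle+\epsilon_n\big).\tag{5.3}$$
It follows that $\sum_n|z^n|<\infty$, so $y^n$ converges to some $y$.

For large $n$ we have $\delta_n:=\langle b,y-y^n\rangle\ge0$ and $|y_i-y_i^n|\le y_i^n$ for all $i$. Since $y-y^n\in Y$,
$$\delta_n\le\sum_iy_i^n|w_i^n|+C\epsilon_n\le C(|z^n|+\epsilon_n)\le C(\delta_n-\delta_{n+1}+\epsilon_n).$$
Hence $\delta_{n+1}\le(1-1/C)\delta_n+\epsilon_n$, and $\delta_n\to0$ geometrically. By (5.3), so does $z^n$. Both claims follow. ∎

We now prove the theorem.

1) Since $\varphi'(0)=-\infty$, Lemma 5.1 with $\pi=\mu_0$ shows inductively that every $\theta_n$ has full support. The Lagrange multiplier rule gives $h_n\in\mathcal H$ such that
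$$\theta_{n+1}=g(u^n)\,\theta_n,\qquad u^n=f-h_n.$$
In the original units, this is the first-order condition for $h_n-x_0/\gamma$ in the strictly convex problem (1.1). Thus $\hat h_n=h_n-x_0/\gamma$.

2) The sequence $(u^n)$ is bounded. Indeed, for $n\ge1$ the vector $z^n=\theta_{n+1}-\theta_n\in\mathcal H^\perp$ has the sign pattern of $u^n$. If $k\ge1$ is the first index with this pattern, then
$$\sum_i|z_i^k|\,|u_i^n|=\langle z^k,u^n\rangle=\langle z^k,f\rangle,$$
and only finitely many such $k$ occur.

By the mean value theorem, Lemma 5.2 now applies with $y^n=\theta_n$, $w^n=u^n$, $Y=\mathcal H^\perp$ and $b=f$. Hence $\theta_n\to\theta_\infty\in\mathcal Q$ geometrically, and $u^n\to0$ geometrically on the support of $\theta_\infty$. Consequently, for each $k\ge1$, the sequence
$$\theta_k(u^n)=\theta_\infty(u^n)+\theta_k(f)-\theta_\infty(f)\tag{5.4}$$
converges geometrically in $n$.

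3) Let $S$ be the set of points at which $u^n$ does not converge geometrically, and suppose that $S\ne\emptyset$. Let $W\subseteq\mathbb R^S$ be spanned by the restrictions $\theta_k|_S$, $k\ge1$. By (5.4) and the definition of $S$, the orthogonal projection of $u^n|_S$ onto $W$ converges geometrically to some $b$.

Put $y^n=\theta_n(\,\cdot\,|S)$, and define $t_n$ by $g(t_n)=\theta_{n+1}(S)/\theta_n(S)$. The sequence $(t_n)$ is bounded, and
$$y_i^{n+1}-y_i^n=y_i^n\,\frac{g(u_i^n)-g(t_n)}{g(t_n)}.$$
Apply Lemma 5.2 with $Y=W\cap\mathbf 1^\perp$ and $w^n=u^n|_S-t_n\mathbf 1$. We obtain $y^n\to y\in W$, and $w^n\to0$ geometrically on the support of $y$. Therefore
$$t_n=\langle y,u^n|_S\rangle-\langle y,w^n\rangle$$
converges geometrically. So does $u_i^n=t_n+w^n_i$ for any $i\in S$ with $y_i>0$. This contradicts the definition of $S$.

4) Thus $h_n\to h_\infty$ geometrically. Since $\theta_n$ is positive and bounded, $g(f-h_\infty)\le1$, that is, $h_\infty\ge f$. By step 2, $\mu_0(h_\infty)=\theta_\infty(f)$. Both limits are therefore optimal. ∎

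### 5.4 Proof of Proposition 2.4

The function $\varphi'$ is concave, so $\varphi'(t)\le t-1$. For $t\le1$ this gives $2\varphi(t)\ge(t-1)^2$. For $t\ge1$, concavity gives $2\varphi(t)\ge(t-1)\varphi'(t)\ge\varphi'(t)^2$.

Let $0<\lambda\le1/2$. We use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, with $x=\lambda(t-1)$ if $t\le1$ and with $x=\lambda\varphi'(t)$ if $t\ge1$. In both cases,
$$\lambda\varphi'(t)\le\log\big(1+\lambda(t-1)\big)+2\lambda^2\varphi(t).$$

Let $\lambda_l=1/(l+2)$ and $D_l=D(T\vartheta_l|\vartheta_l)$. Since $\pi\le L(l+1)\vartheta_l$, Lemma 5.1 and the last inequality give
$$\lambda_l\big(\pi(f)-(T\vartheta_l)(f)\big)\le\mathrm{KL}(\pi|\vartheta_l)-\mathrm{KL}(\pi|\vartheta_{l+1})+(2L+C_\beta)\lambda_lD_l.$$
By optimality of $T\vartheta_l$,
$$0\le\lambda_lD_l\le\lambda_l\big((T\vartheta_l)(f)-\vartheta_l(f)\big)=\vartheta_{l+1}(f)-\vartheta_l(f).$$
Combining these inequalities and summing over $l<n$ yields
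$$\big(\pi(f)-\vartheta_n(f)\big)\sum_{l<n}\lambda_l\le\log L+(2L+C_\beta+1)\big(\phi(f)-\theta(f)\big).$$
Finally, $\sum_{l<n}\lambda_l\ge\log(1+n/2)$. ∎

### 5.5 Proof of Theorem 3.1

All functions in this proof are periodic, so we work on $\mathbb T^2$, where $\mathbb T=\mathbb R/\mathbb Z$. We identify measures with their densities and write $d=d(x,y)\in[0,1/2]$ for the distance on $\mathbb T$. We use the kernels $k_s$, the norms $\|\cdot\|_s$ and $[\,\cdot\,]_s$, and the operators $R^k,R_s,\Pi_s,\mathcal L_s$ of Appendix A.

Put $\psi=\log g$. Then $\psi\in C^2(\mathbb R)$, $\psi'>0$, $\psi(0)=0$ and $\psi'(0)=1$.

**1) The wave.** Since (E) fails, $\psi(u_*)<u_*$ for some $u_*$. Consider the function on $\mathbb T$ that equals $u_*$ on an arc of length $p$ and $-pu_*/(1-p)$ elsewhere. It has mean zero. Its composition with $\psi$ has mean $p(\psi(u_*)-u_*)+O(p^2)$, which is negative for small $p$.

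Taking a Fejér mean of high order, we obtain a real trigonometric polynomial $Z$ and numbers $a,\kappa>0$ with
$$\int_{\mathbb T}Z=0,\qquad\int_{\mathbb T}\psi(2a+Z)=-2\kappa.$$
Write $\psi(2a+Z)=-2\kappa+G'$ with $G$ periodic, and fix $\omega>4\|G\|_\infty/\kappa$. Integrating the derivative of $t\mapsto tG(\tau-\omega\log t)$ gives
$$\int_1^nG'(\tau-\omega\log t)\,dt\le\frac{2n\|G\|_\infty}\omega\le\frac{\kappa n}2.$$
The integrand has derivative $O(1/t)$, so the corresponding sum differs from the integral by $O(\log n)$. Hence there is $C_*$ such that
$$\sum_{l=1}^{n-1}\psi\big(2a+Z(\tau-\omega\log l)\big)\le C_*-\kappa n\qquad(n\ge1,\ \tau\in\mathbb T).\tag{5.5}$$

**2) The function $f$.** Fix an irrational $\alpha\in(1/4,3/8)$. Dividing the Fourier coefficients of $Z$ by $1-e^{2\pi ij\alpha}$ gives a real trigonometric polynomial $P$ with
$$P(x)-P(x+\alpha)=Z(x).$$
Let $A$ and $q=q_r$, $r\in(0,1/8)$, be given by Lemma A.2 for $P$ and $\omega$. For $K\ge\max\{A,8a,2\}$ and $w\in(0,1/8)$, define
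$$f(x,y)=\max\Big\{-Kd(x,y)+q(x,y),\ a-\frac{2K}w\,d(x+\alpha,y)\Big\},$$
and let $E$ be the strip $\{(x,y):d(x+\alpha,y)<w\}$.

The function $f$ is Lipschitz and equals $-Kd+q\le0$ outside $E$. Since $d>1/8$ on $E$, we have $|f|\le2Kd$ everywhere. Moreover, $f\le a$, with equality exactly when $y=x+\alpha$. This proves (a), with $\phi(f)=a$.

The parameters will be fixed in the following order: first $K$ large, then an integer $N$ large, then $r$ small, and finally $w$ small. Below, $C$ denotes absolute constants, while $C_K,c_K>0$ may depend on $K$ and $g$.

**3) The unperturbed iteration.** Let $\bar\theta_n$ be the iterates for $\bar f=-Kd$. A probability density that depends only on $d$ has uniform marginals. By (5.1), therefore,
$$\bar\theta_{l+1}=g(b_l-Kd)\,\bar\theta_l,$$
where $b_l\in(0,K/2)$ is the normalizing constant. Put $s=Kn$, and let $\bar\theta_n(0)$ be the value on the diagonal. Then
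$$\log\frac{\bar\theta_n}{\bar\theta_n(0)}=\sum_{l<n}\big(\psi(b_l-Kd)-\psi(b_l)\big)\in[-C_Ksd,\,-c_Ksd].$$
The lower bound and $\int\bar\theta_n=1$ give $\bar\theta_n(0)\le C_Ks$. Hence
$$\bar\theta_n\le C_Ks\,e^{-c_Ksd}.\tag{5.6}$$
So $\bar\theta_n$ concentrates on the diagonal, and $\int g(b_n-Kd)\bar\theta_n=1$ forces $b_n\to0$. The sum above therefore differs from $-sd$ by a quantity that tends to zero uniformly on $\{sd\le S\}$, for each fixed $S$. Dominated convergence in the variable $sd$ gives $\bar\theta_n(0)/s\to1/2$. Thus, as $n\to\infty$,
$$\log\bar\theta_n-\log(s/2)+sd\to0\quad\text{uniformly on }\{sd\le S\}.\tag{5.7}$$

**4) The first $N$ steps.** We claim that for every $N$ there is $r_N>0$ with the following property. If $r,w\le r_N$, then for $l<N$,
$$\theta_{l+1}=g(f+b_l-\eta_l)\,\theta_l\quad\text{with }\eta_l\in\mathcal H,\ \|\eta_l\|_\infty\le1,$$
and
$$|\log(\theta_N/\bar\theta_N)|+N|q|\le1/N\quad\text{outside }E.\tag{5.8}$$

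As $r,w\to0$, the function $f$ stays bounded and $[f-\bar f]_0\to0$. Suppose inductively that $\theta_l$ is continuous, stays bounded, and satisfies $[\theta_l-\bar\theta_l]_0\to0$. With $k=g'(\bar f+b_l)\bar\theta_l$, consider on $\mathcal H$ the map
$$\Phi(\eta)=\eta+R^k\big(g(f+b_l-\eta)\theta_l-\bar\theta_{l+1}\big).$$
Lemma A.1 gives $\|\Phi(0)\|_\infty\to0$. Since $\eta=R^k(\eta k)$, the Lipschitz constant of $\Phi$ on the ball $\|\eta\|_\infty\le\delta\le1$ is at most a fixed multiple of
$$\delta+[f-\bar f]_0+[\theta_l-\bar\theta_l]_0.$$
For small $\delta$, and then small $r$ and $w$, the map $\Phi$ is thus a contraction of this ball. Its fixed point $\eta_l$ tends to zero uniformly.

The density $g(f+b_l-\eta_l)\theta_l$ has the marginals of $\bar\theta_{l+1}$, so it equals $\theta_{l+1}$ by (5.1). It inherits the induction hypotheses. Finally, outside $E$ we have $|f-\bar f|=|q|\le Ar$, which gives (5.8).

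**5) The induction hypothesis.** Put $\varepsilon=K^{-2/3}$, and take $K$ so large that $A/K\le\varepsilon\le1/6$. For $n\ge N$, let $(I_n)$ be the following statement.

*For $N\le l<n$ there are $\eta_l\in\mathcal H$ such that*
$$\theta_{l+1}=g(u_l)\,\theta_l,\qquad u_l=f+\frac{1-\eta_l}l,$$
*and, with $H_m=\sum_{j=N}^{m-1}\eta_j/j$,*
$$\|\eta_l\|_{Kl}\le\varepsilon,\qquad\|H_{l+1}\|_{K(l+1)}\le2\varepsilon,\qquad\Big\|\frac{\eta_l}l-\mathcal L_{Kl}q\Big\|_\infty\le\frac a4.\tag{5.9}$$

The statement $(I_N)$ is empty. We assume $(I_n)$ and prove $(I_{n+1})$, with a choice of parameters that does not depend on $n$. Write
$$s=Kn,\qquad\sigma=1+sd,\qquad v=nq-H_n.$$
Then $\|nq\|_s\le A/K$ and $|v|\le3\varepsilon\sigma\le\sigma/2$. In all steps so far, the argument of $g$ is at most $3K$ in absolute value.

From now on, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$ with $K$ fixed. The convergence is uniform in $n\ge N$ and in the values of $r$ and $w$ allowed by steps 4 and 6.

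**6) The density on the strip.** Given $K$, $N$ and $r$, choose $M\ge\max\{N,4/a\}$ such that the error in Lemma A.2 is at most $a/4$ at all scales $Kl$ with $l\ge M$. The number $M$ does not depend on $w$. Require also that $w\|P'\|_\infty\le a/4$.

On $E$, for $M\le l<n$, the last bound in (5.9) gives
$$u_l(x,y)\le\frac{7a}4+P\big(x-\omega\log(Kl)\big)-P\big(y-\omega\log(Kl)\big)\le2a+Z\big(x-\omega\log(Kl)\big).$$
Each earlier step multiplies the density by at most $g(3K)$. By (5.5), we conclude that $\theta_n\le C'e^{-\kappa n}$ on $E$, where $C'$ depends on neither $w$ nor $n$. We may therefore fix $w$, independently of $n$, such that
$$[\sigma^2\theta_n1_E]_s\le2wC'\sup_{m\ge1}(1+Km)^3e^{-\kappa m}\le1/N.\tag{5.10}$$

**7) The density outside the strip.** Outside $E$, for $N\le l<n$,
$$u_l=\frac1l-Kd+q-\frac{\eta_l}l,\qquad\Big|q-\frac{\eta_l}l\Big|\le\frac13\Big(\frac1l+Kd\Big).\tag{5.11}$$
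Fix $S$. For large $N$, the set $\{sd\le S\}$ does not meet $E$, and on it
$$\sum_{l=N}^{n-1}u_l^2\le\frac{4(2+S^2)}N.$$
We use $|\psi(u_l)-u_l|\le C_Ku_l^2$, together with (5.7) at time $N$ and (5.8). On $\{sd\le S\}$ this gives
$$\begin{aligned}\log\theta_n&=\log\frac{KN}2-KNd+\sum_{l=N}^{n-1}u_l+o(1)\\&=\log\frac s2-sd+v+o(1)=\log k_s+v+o(1).\end{aligned}\tag{5.12}$$

Next we show that, for large $N$,
$$\theta_n\le C_Ks\,e^{-c_Ksd}\quad\text{outside }E.\tag{5.13}$$
Fix a point outside $E$. Let $m$ be the least integer in $[N,n]$ with $Kmd\ge4$, and let $m=n$ if there is none. Then
$$\theta_m\le C_KKm\,e^{-c_KKmd}.$$
If $m=N$, this follows from (5.6) and (5.8). If $m>N$, then $Kmd\le8$, and it follows from (5.12) at time $m$. For $m\le l<n$, (5.11) gives $u_l\le-Kd/3$, so $g(u_l)\le e^{-c_KKd}$. Multiplying these bounds proves (5.13).

It follows that $[\sigma(\theta_n-e^vk_s)]_s=o(1)$. Indeed, (5.10) controls $\theta_n$ on $E$. By (5.13) and $e^vk_s\le Cse^{-sd/2}$, the remaining contribution of $\{sd>S\}$ is uniformly small for large $S$. On $\{sd\le S\}$ we use (5.12).

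Since $|e^v-1-v|\le5\varepsilon^2\sigma^2e^{\sigma/2}$, we obtain, for large $N$,
$$\big[\sigma\big(\theta_n-(1+v)k_s\big)\big]_s\le C\varepsilon^2,\qquad[\sigma^2\theta_n]_s\le C_K.\tag{5.14}$$

Both $\theta_n$ and $k_s$ have uniform marginals, so $R_s(\theta_n-k_s)=0$. Lemma A.1 and (5.14) now yield
$$\|\Pi_sv\|_s=\|n\Pi_sq-H_n\|_s\le C\varepsilon^2.\tag{5.15}$$
In particular, by (A.2), for large $K$,
$$\|H_n\|_s\le CA/K+C\varepsilon^2\le\varepsilon.\tag{5.16}$$

**8) The next update.** For $\eta\in\mathcal H$ with $\|\eta\|_s\le\varepsilon$, put $U=1+nf-\eta$ and
$$\Phi(\eta)=\eta+R_s\Big(n\big(g(U/n)-1\big)\theta_n\Big).$$
We have $|U|\le3\sigma$ and $|U/n|\le3K$. Therefore
$$|g'(U/n)-1|\le\frac{C_K\sigma}n,\qquad\big|n\big(g(U/n)-1\big)-U\big|\le\frac{C_K\sigma^2}n.\tag{5.17}$$
Write $\eta=R_s(\eta k_s)$. By Lemma A.1 and (5.14), the Lipschitz constant of $\Phi$ on this ball is at most
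$$5[\sigma(k_s-\theta_n)]_s+\frac{C_K}n[\sigma^2\theta_n]_s\le C\varepsilon+o(1).$$
This is at most $1/2$ for large $K$ and $N$.

To compute $\Phi(\eta)$, put $U_0=1-sd+nq-\eta$. Then $|U_0|\le3\sigma$, and $U_0=U$ outside $E$. We make three replacements in the argument of $R_s$, measuring the errors in $[\,\cdot\,]_s$.

- Replace $n(g(U/n)-1)\theta_n$ by $U_0\theta_n$. The error is $o(1)$ by (5.10), (5.14) and (5.17).
- Replace $\theta_n$ by $(1+v)k_s$. The error is at most $C\varepsilon^2$ by (5.14).
- Omit the term $(nq-\eta)vk_s$. The error is at most $C\varepsilon^2$.

Since $v=n(q-\Pi_sq)+\Pi_sv$, what remains of $\Phi(\eta)$ is
$$\eta+\Pi_s\big(1-sd+nq-\eta+(1-sd)v\big)=n\mathcal L_sq+\Pi_s(1-sd)+\Pi_s\big((1-sd)\Pi_sv\big).$$
The second term on the right is the constant $\int_{-1/2}^{1/2}(1-s|t|)k_s(t)\,dt=o(1)$. The third has norm at most $C\varepsilon^2$ by (5.15) and (A.2). Hence, for large $N$,
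$$\|\Phi(\eta)-n\mathcal L_sq\|_s\le C\varepsilon^2.\tag{5.18}$$

By (A.2), $\|n\mathcal L_sq\|_s\le CA/K$. For large $K$, the map $\Phi$ therefore sends the ball into itself and has a fixed point $\eta_n$. With $u_n=f+(1-\eta_n)/n$, the density $g(u_n)\theta_n$ has the same marginals as $\theta_n$. It equals $\theta_{n+1}$ by (5.1).

It remains to check (5.9) for $l=n$. The first bound holds by construction, and the second follows from (5.16). For the third, (5.18) gives
$$\Big\|\frac{\eta_n}n-\mathcal L_sq\Big\|_\infty\le C\varepsilon^2\,\frac{1+s}n\le CK^{-1/3}\le\frac a4$$
for large $K$. This proves $(I_{n+1})$.

**9) Conclusion.** The requirements on $K$ involve only $A$, $a$ and absolute constants. Those on $N$ involve only $K$ and $g$. We then take $r\le r_N$, and finally $w\le r_N$ as in step 6. With these choices, $(I_n)$ holds for all $n\ge N$.

The product formulas for $\theta_n$ give (b). By (5.14), $\int d(x,y)\,\theta_n(dx,dy)\le C_K/n$. Every weak limit point thus has uniform marginals and is concentrated on the diagonal. This proves (c), and $\theta_n(f)\to0<a=\phi(f)$. ∎

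### 5.6 Proof of Proposition 3.2

1) Here $\varphi'$ is finite and continuous on $[0,\infty)$, and $g(\varphi'(t))=t$ for all $t\ge0$. For $\tau>0$ let
$$\pi=\frac1{3+2\tau}\begin{pmatrix}1&\tau&0\\0&1&\tau\\0&0&1\end{pmatrix}.$$
Let $\theta$ be the product of its marginals, and put $\rho=d\pi/d\theta$ and $f=\varphi'(\rho)$. By (5.1), $\theta_1=\pi$. No other coupling is supported on the same five cells, so $\theta_n=\pi$ for all $n\ge1$. As $\tau\to0$,
$$f_{13}+f_{22}-f_{12}-f_{23}\to\varphi'(3)-\varphi'(0)>0.$$
For small $\tau$, moving mass from the cells $(1,2),(2,3)$ to the cells $(1,3),(2,2)$ thus improves $\pi$. Fix such a $\tau$.

2) Divide $[0,1]^2$ into nine blocks whose side lengths are the marginal weights, and regard $\rho$ and $f$ as step functions. Let $\rho^\delta$ be the periodic moving average of $\rho$ over squares of side $2\delta$. It is a continuous density with uniform marginals.

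Put $f^\delta=\varphi'(\rho^\delta)$. These functions are continuous and uniformly bounded. Outside the $\delta$-neighborhood of the block boundaries we have $\rho^\delta=\rho$ and $f^\delta=f$. Every coupling $\mu$ gives this neighborhood mass at most $12\delta$, so $|\mu(f^\delta)-\mu(f)|\le C\delta$.

For $f^\delta$, the first iterate has density $\rho^\delta$. All later iterates are absolutely continuous with respect to it, so they give mass at most $12\delta$ to the four blocks where $\rho=0$. The marginal constraints then force all their block masses to be within $C\delta$ of $\pi$. Hence $\theta_n(f^\delta)\le\pi(f)+C\delta$ for all $n\ge1$. For small $\delta$, the improvement from step 1 shows that the iteration is not exact. ∎

## Appendix A. Linearized marginal constraints on the circle

In this appendix, $\mathcal H$ is the closed subspace of $C(\mathbb T^2)$ of functions $h_1(x)+h_2(y)$. For $s\ge0$ define
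$$\|v\|_s=\sup\frac{|v|}{1+sd},\qquad[\rho]_s=\int_{-1/2}^{1/2}(1+s|t|)\sup_x|\rho(x,x+t)|\,dt.$$
We identify an even function $k$ on $\mathbb T$ with the function $k(y-x)$ on $\mathbb T^2$. For $s\ge1$, let
$$k_s(t)=\frac s2\sum_{m\in\mathbb Z}e^{-s|t+m|}.$$
This is a probability density with Fourier coefficients $s^2/(s^2+4\pi^2j^2)$, and $k_s\le2se^{-sd}$.

**Lemma A.1.** *Let $k$ be a continuous, even and strictly positive function on $\mathbb T$. For every $\rho\in C(\mathbb T^2)$ there is a unique $R^k\rho\in\mathcal H$ such that $(R^k\rho)k$ and $\rho$ have the same marginals. The map $R^k$ is linear, and $\|R^k\rho\|_\infty\le C_k[\rho]_0$. For $R_s:=R^{k_s}$,*
$$\|R_s\rho\|_s\le5[\rho]_s.$$

In particular, $R^k(hk)=h$ for $h\in\mathcal H$, and $R^k\rho=0$ exactly when both marginals of $\rho$ vanish.

*Proof.* We may assume $\int k=1$. Every $h\in\mathcal H$ has a unique representation
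$$h(x,y)=p_+(x)+p_+(y)+p_-(y)-p_-(x),\qquad\int p_-=0.$$
Let $\rho_1,\rho_2$ be the marginals of $\rho$, and put $m_\pm=(\rho_2\pm\rho_1)/2$. Then $\|m_\pm\|_\infty\le[\rho]_0$ and $\int m_-=0$. The marginal conditions read
$$p_++k*p_+=m_+,\qquad p_--k*p_-=m_-.\tag{A.1}$$
Convolution with $k$ fixes the constants. On continuous functions of mean zero it has norm at most $1-\min k<1$. A Neumann series gives existence, uniqueness and the first bound.

For $k=k_s$, comparing Fourier coefficients in (A.1) gives
$$p_+=m_+-\tfrac12k_{\sqrt2s}*m_+,\qquad p_-=m_-+s^2F,$$
where $F$ is the periodic solution of $-F''=m_-$ with mean zero. Define
$$J(x)=\int_{-1/2}^{1/2}\int_{x-t}^x\rho(z,z+t)\,dz\,dt.$$
This function is periodic, with $J'=\rho_1-\rho_2=2F''$ and $|J|\le[\rho]_s/s$. Thus $F'=(J-\int J)/2$ and $|F'|\le[\rho]_s/s$. Altogether, $|h|\le(3+2+sd)[\rho]_s$. ∎

Define
$$\Pi_sv=R_s(vk_s),\qquad\mathcal L_sq=\Pi_s\big(q+(1-sd)(q-\Pi_sq)\big).$$
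Lemma A.1 and the bound on $k_s$ give, with an absolute constant $C$,
$$\|\Pi_sv\|_s\le C\sup\frac{|v|}{(1+sd)^2},\qquad\|\mathcal L_sq\|_s\le C\|q\|_s.\tag{A.2}$$

**Lemma A.2.** *Let $P$ be a real trigonometric polynomial and $\omega>0$. There is $A>0$ such that for every $r\in(0,1/8)$ there is a real Lipschitz function $q_r$ on $\mathbb T^2$ with $|q_r|\le Ad\,1_{\{d\le r\}}$ and*
$$\sup_{x,y}\big|\mathcal L_sq_r(x,y)-P(y-\omega\log s)+P(x-\omega\log s)\big|\to0\qquad(s\to\infty).$$

*Proof.* Extend the operators complex-linearly. For $j\ne0$ put $e_j(x)=e^{2\pi ijx}$ and $\Delta_j(x,y)=e_j(y)-e_j(x)$. Let $\chi$ be bounded and continuous on $(0,1/2]$. The two marginals of $\chi(d)\Delta_jk_s$ are
$$\mp\,e_j\int_{-1/2}^{1/2}\chi(|t|)(1-\cos2\pi jt)\,k_s(t)\,dt.$$
Let $\langle\cdot\rangle$ denote the average with weight $(1-\cos2\pi jt)k_s(t)$. It follows that $\Pi_s(\chi\Delta_j)=\langle\chi\rangle\Delta_j$, and hence
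$$\mathcal L_s(\chi\Delta_j)=\big(\langle\chi\rangle+\langle sd\rangle\langle\chi\rangle-\langle sd\,\chi\rangle\big)\Delta_j.$$

Under this weight, the density of $\tau=s|t|$ converges pointwise to $\tau^2e^{-\tau}/2$ as $s\to\infty$, and it is dominated by a multiple of that function. In particular, $\langle sd\rangle\to3$. Take
$$\xi_j=2\pi j\omega,\qquad\chi_j(d)=(1-d/r)^+d^{\,i\xi_j}.$$
Dominated convergence shows that $s^{i\xi_j}\mathcal L_s(\chi_j\Delta_j)\to\lambda_j\Delta_j$ uniformly, where
$$\lambda_j=\frac12\int_0^\infty(4-\tau)\,\tau^{2+i\xi_j}e^{-\tau}\,d\tau=\frac12(1-i\xi_j)\,\Gamma(3+i\xi_j).$$
The Gamma function has no zeros, so $\lambda_j\ne0$.

Write $P=\sum_jP_je_j$ and set
$$q_r=\sum_{j\ne0}\frac{P_j}{\lambda_j}\,\chi_j(d)\,\Delta_j.$$
This function is real, because the terms for $j$ and $-j$ are conjugate. The bound $|\Delta_j|\le2\pi|j|d$ gives a constant $A$ independent of $r$. Together with $|\chi_j'(d)|\le1/r+|\xi_j|/d$, it also shows that $q_r$ is Lipschitz. The asserted limit follows from $s^{-i\xi_j}e_j(x)=e_j(x-\omega\log s)$. ∎
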